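# Attainable rates of convergence for statistics based on the random vector $(X,X^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be positive, with a regularly varying tail of index $-\alpha$, $0<\alpha<1$. The limit laws of the sample coefficient of variation and of the $t$-statistic come from that of $T(n)=\sum X_i^2/(\sum X_i)^2$, and hence from a bivariate stable limit for
$$\Big(\sum_{i=1}^nX_i,\ \sum_{i=1}^nX_i^2\Big).$$
We ask how fast these limits can be reached. The rescaled vector never converges faster than $1/n$. The ratio $T(n)$ can converge in total variation at the rate $\exp(-n^\gamma/\log^2n)$, where $\gamma=2/(2+3\alpha)$. This exponent is best possible: for every such $X$, the Kolmogorov distance is at least $\exp(-Cn^\gamma)$ for some $C$ and infinitely many $n$. More generally, we treat self-normalized sums of real variables attracted, without centering, to a strictly stable law of index $0<\alpha<2$. The best exponent is $2/(2+3\alpha)$ if the Lévy measure is one-sided. Otherwise it is $2/(2+\alpha)$, and the rate $\exp(-cn^{2/(2+\alpha)})$ is attained.

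**Keywords and Phrases**

Domains of attraction, rate of convergence, self-normalized sums, sample coefficient of variation, $t$-statistic, moment problem

# 1 Introduction

Let $X_1,X_2,\dots$ be independent copies of $X$, and put
$$S_1(n)=\sum_{i=1}^nX_i,\qquad S_2(n)=\sum_{i=1}^nX_i^2,\qquad R(n)=\frac{S_1(n)}{\sqrt{S_2(n)}},$$
with $0/0=0$. For positive $X$, the ratio $T(n)=R(n)^{-2}$ determines the sample coefficient of variation $SV(n)=\sqrt{nT(n)-1}$ and the $t$-statistic $t(n)=\sqrt n/SV(n)$. Omey [13] treats these statistics together through the vector $(X,X^2)$. If $P(X>x)\in RV(-\alpha)$ with $0<\alpha<1$, his Theorem 3(i) gives a stable limit $(Y_1,Y_2)$ for the rescaled pair of sums. His Theorem 4(i) deduces that $T(n)\Rightarrow Y_2/Y_1^2$. For real $X$, the limit $R=Y_1/\sqrt{Y_2}$ of $R(n)$ goes back to Logan, Mallows, Rice and Shepp [11], and Chistyakov and Götze [5] found necessary and sufficient conditions for $R(n)$ to converge. Moments are studied in [1], [7] and, for time series, in [12].

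Here we study how small the error in these limit theorems can be. When the limit of $R(n)$ is normal, rates are given in [2] and [9]. For ordinary sums, slowly varying factors in the normalization can force very slow convergence [4]. The closest earlier work is that of Rootzén [14]. He showed that maxima can converge at any exponential rate, and that only extreme value laws do better. He also recalls that a normal approximation to ordinary sums with error $O(n^{-k})$ for all $k$ forces the summands to be normal. We know of no result of this kind for the non-normal limits of $R(n)$.

The vector $(X,X^2)$ lies on a parabola, and we show that in the setting of [13, Theorem 3(i)] this forces an error of at least $c/n$. The ratio does not inherit this obstruction. Let $0<\alpha<2$, fix a strictly stable law of index $\alpha$, and put
$$\gamma=\frac{2}{2+3\alpha}\ \text{ if its Lévy measure is one-sided},\qquad \gamma=\frac2{2+\alpha}\ \text{ otherwise}.$$
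For every $X$ attracted to this law without centering, the Kolmogorov distance between $R(n)$ and $R$ is at least $\exp(-Cn^\gamma)$ infinitely often (Theorem 6). For a suitable $X$, even the total variation distance is eventually at most $\exp(-n^\gamma/\log^2n)$, and at most $\exp(-cn^\gamma)$ in the two-sided case (Theorem 7). For example, the density $(1-\cos x)/(\pi x^2)$ gives the rate $\exp(-cn^{2/3})$.

Section 2 contains background and two analytic lemmas. Section 3 examines how closely $(X,X^2)$ can imitate its stable limit. The rates are derived in Section 4, and Section 5 lists what remains open.

We write $g=\mathcal N(h)$ to mean that
$$g=O(e^{-Kh})\quad\text{for every }K>0.$$
The letters $c,C$ denote positive constants, which may depend on the laws involved and may change from line to line. For regular variation we refer to [3].

# 2 Domains of attraction and rapid decay

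## 2.1 Stable limits

The facts in this subsection are standard, see [6, Chapters IX and XVII]. Fix $0<\alpha<2$, $c_+>0$ and $c_-\ge0$; the case $c_+=0$ follows by a change of sign. Let $\lambda(x)=c_\pm|x|^{-1-\alpha}$ for $\pm x>0$. If $\alpha\ne1$, put $b_0=(c_+-c_-)/(1-\alpha)$. If $\alpha=1$, assume that $c_+=c_-$ and let $b_0$ be any real number. For bounded $C^2$ functions define
$$Lf=b_0f'(0)+\int\big(f(x)-f(0)-f'(0)x1_{\{|x|\le1\}}\big)\lambda(x)\,dx .$$
Functionals always act on the variable $x$. We have $L[f(ax)]=a^\alpha Lf$ for $a>0$, and $\exp(Le^{isx})$ is the characteristic function of a strictly stable variable $Y_1$.

We write $X\in D(L)$ if $S_1(n)/a(n)\Rightarrow Y_1$ for some $a(n)>0$. In that case $P(|X|>x)\in RV(-\alpha)$ and
$$n\big(Ef(X/a(n))-f(0)\big)\to Lf. \tag{1}$$
This holds uniformly over uniformly bounded families of functions whose first two derivatives are locally uniformly bounded. It follows that $(S_1(n)/a(n),S_2(n)/a^2(n))\Rightarrow(Y_1,Y_2)$, where
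$$Ee^{isY_1+itY_2}=\exp\big(Le^{isx+itx^2}\big),\qquad |Ee^{isY_1+itY_2}|\le e^{-c(|s|^\alpha+|t|^{\alpha/2})}. \tag{2}$$
Hence $R(n)\Rightarrow R=Y_1/\sqrt{Y_2}$. The setting of [13, Theorem 4(i)] is $X>0$, $\alpha<1$, $c_+=\alpha$, $c_-=0$.

By [8], tightness of $R(n)$ implies $\sup_nE\exp(cR(n)^2)<\infty$ for some $c>0$. Therefore
$$P(|R|>x)\le Ce^{-cx^2}. \tag{3}$$

Throughout, $d=3$ if $c_-=0$ and $d=1$ if $c_->0$, so that $\gamma=2/(2+d\alpha)$.

## 2.2 Two lemmas

The first lemma is a classical form of the Phragmén–Lindelöf principle.

**Lemma 1** *(i) Let $g$ be bounded and continuous on the sector $0\le\arg z\le\Theta$ and holomorphic inside it. Let $0<\beta<\pi/\Theta$. If $g=\mathcal N(|z|^\beta)$ on the positive axis, then the same holds uniformly on $0\le\arg z\le\Theta'$, for each $\Theta'<\Theta$.*

*(ii) If $g$ is bounded and holomorphic on $\operatorname{Im}z\ge0$ and $g(iy)=\mathcal N(y)$ as $y\to\infty$, then $g=0$.*

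**Proof.** (i) The function $\log|g(z)|+K|z|^\beta\sin(\beta(\Theta-\arg z))$ is subharmonic, bounded above on both edges, and at most $C(1+|z|^\beta)$. So it is bounded above.

(ii) The function $g(z)e^{-iKz}$ is bounded on the edges of the two quadrants, hence inside them, hence by $\sup|g|$. Let $K\to\infty$. ∎

The second lemma is Tauberian.

**Lemma 2** *Let $0<\gamma<1$ and $r=\gamma/(1-\gamma)$. Suppose that $\int_0^\infty e^{-n_0y}|k(y)|dy<\infty$ for some $n_0$. Suppose also that, near $0$, $k$ extends holomorphically to a set $\Sigma=\{0<|y|\le\delta,\ |\arg y|\le\theta\}$ on which $k=O(|y|^{-1/2})$. If*
$$\int_0^\infty e^{-ny}k(y)\,dy=\mathcal N(n^\gamma)$$
*along the integers, then $k(y)=\mathcal N(y^{-r})$ as $y\downarrow0$.*

**Proof.** We may assume that $\delta<1/e$ and $\theta<\pi/2$. Let $g(z)$ be the integral of $e^{-zy}k(y)$ along the lower edge of $\Sigma$, from $0$ to $\delta e^{-i\theta}$. By Cauchy's theorem, $g(n)$ differs from the given integral by $O(e^{-cn})$. For real $x\ge0$ we have $|g^{(m)}(x)|\le C\delta^m$. Newton's interpolation formula at the first $m$ integers exceeding $x$ gives
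$$|g(x)|\le2^m\sup_{n>x}|g(n)|+C\delta^m .$$
Taking $m=\lceil Kx^\gamma\rceil$ shows that $g(x)=\mathcal N(x^\gamma)$. Also $g$ is bounded for $0\le\arg z\le\pi/2+\theta$. By Lemma 1(i), $g=\mathcal N(|z|^\gamma)$ for $0\le\arg z\le(\pi+\theta)/2$.

For small $y_0>0$ put $x=y_0^{-1/(1-\gamma)}$, so that $xy_0=x^\gamma=y_0^{-r}$. Then
$$2\pi i\,k(y_0)=\int_{\partial\Sigma}\frac{e^{x(y_0-y)}}{y-y_0}\,k(y)\,dy .$$
The arc contributes $O(e^{-cx})$. On the lower edge, the kernel equals $\int_\Gamma e^{z(y_0-y)}dz$, where $\Gamma$ is the ray $z=x+ve^{i(\pi+\theta)/2}$, $v\ge0$. This edge therefore contributes $\int_\Gamma e^{zy_0}g(z)dz$. On $\Gamma$ we have $|e^{zy_0}|\le e^{x^\gamma}$ and $|z|\ge c(x+v)$, so the contribution is $\mathcal N(x^\gamma)$. The upper edge is treated symmetrically. ∎

# 3 The vector $(X,X^2)$ and its stable limit

## 3.1 A lower bound for the vector

**Theorem 3** *Let $\alpha<1$ and $c_-=0$. There is a constant $c>0$, depending only on $L$, such that for all $X\ge0$, all $n\ge1$ and all $a,b>0$,*
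$$\sup_{x,y}\big|P(S_1(n)\le ax,\ S_2(n)\le by)-P(Y_1\le x,\ Y_2\le y)\big|\ge\frac cn .$$

**Proof.** Denote the supremum by $\delta$, which we may assume to be small. Let $U(s,t)$ be the logarithm of the Laplace transform of $(S_1(n)/a,S_2(n)/b)$, and let $V(s,t)=Le^{-sx-tx^2}$ be that of $(Y_1,Y_2)$. A distribution function $F$ on the quadrant has Laplace–Stieltjes transform $st\iint e^{-sx-ty}F(x,y)\,dx\,dy$. So, at the points $(1,1)$ and $(2,4)$, the derivatives of $U$ and $V$ of order at most two differ by $O(\delta)$, with constants depending only on $L$.

The function $\varphi=e^{U/n}=E\exp(-sX/a-tX^2/b)$ satisfies $a^2\varphi_{ss}=-b\varphi_t$, while $V_{ss}=-V_t>0$. At both points we obtain
$$\frac b{a^2}=-\frac{U_{ss}+U_s^2/n}{U_t}=1+\frac Qn+O(\delta),\qquad Q=\frac{V_s^2}{V_{ss}}>0 .$$
By homogeneity, $Q(2,4)=2^\alpha Q(1,1)$. Subtracting the two relations gives $1/n=O(\delta)$. ∎

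## 3.2 The defect

For $R(n)$, the relevant quantity turns out to be the *defect*
$$Af=Ef(X)-f(0)-Lf .$$
It satisfies $|Af|\le C(\sup|f|+|f'(0)|+\sup_{[-1,1]}|f''|)$. This bound justifies the interchanges of $A$ with integrals made below. We first show that the defect cannot be too small.

**Proposition 4** *There is no real random variable $X$ for which both $Ae^{-tx^2}$ and $A(xe^{-tx^2})$ are $\mathcal N(t^{-1/d})$ as $t\downarrow0$.*

**Proof.** Suppose that there is one. The function $G(z)=A\frac1{x-z}$ is holomorphic off the real axis and bounded on $\operatorname{Im}z\ge1$, and $G(\bar z)=\overline{G(z)}$. As $y\to\infty$,
$$G(iy)=\int_0^\infty\big(A(xe^{-tx^2})+iy\,Ae^{-tx^2}\big)e^{-ty^2}dt=\mathcal N\big(y^{2/(d+1)}\big), \tag{4}$$
because $Kt^{-1/d}+ty^2/2\ge cK^{d/(d+1)}y^{2/(d+1)}$.

If $d=1$, Lemma 1(ii) gives $G=0$. By Stieltjes inversion, the law of $X$ agrees with $\lambda(x)dx$ away from $0$. This is impossible, since $\int\lambda=\infty$.

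Now let $d=3$, so that $c_-=0$ and $\alpha\ne1$. We first bound the left tail of $X$. Apply Lemma 1(i) in the two quadrants with vertex $i$. It gives $G=\mathcal N(\sqrt y)$ on the circles $|z\mp iy|=y/2$. Fix $K$ and put
$$q(x)=\Big(\frac{(x-y)^2}{x^2+y^2}\Big)^m,\qquad m=\lceil K\sqrt y\,\rceil .$$
The function $q-1$ is the sum of its principal parts at $\pm iy$. Hence $Aq=(2\pi i)^{-1}\oint q(z)G(z)dz$, taken over the two circles. There $|q|\le6^m$, so $Aq\to0$ as $y\to\infty$.

On $[0,\infty)$ we have $0\le q\le1$, and $q',q''$ stay bounded on $[0,1]$. Thus $Lq=O(1)$, and so $Eq(X)=O(1)$. Since $q\ge0$, and $q\ge(9/5)^m$ on $[-2y,-y]$, we find that $P(-2y\le X\le-y)=\mathcal N(\sqrt y)$. Consequently $A$ extends to $C^2$ functions that are bounded on $[0,\infty)$ and $O(e^{a\sqrt{|x|}})$ on $(-\infty,0)$, for any $a$.

Take $f(z)=\cos(a\sqrt z)$ with $a>0$, and define the entire function
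$$H(z)=A\,\frac{f(x)-f(z)}{x-z}.$$
Treating $|x-z|\ge1$ and $|x-z|<1$ separately and using Cauchy's estimates, we get $|H(z)|\le Ce^{C\sqrt{|z|}}$. By (4) and dominated convergence,
$$-iyH(iy)=A\Big(f(x)\frac{-iy}{x-iy}\Big)+iyf(iy)G(iy)\to Af,\qquad y\to\pm\infty .$$
So $H$ has order at most $1/2$ and tends to $0$ along the imaginary axis. The theorems of Phragmén–Lindelöf and Liouville give $H=0$. Hence $Af=0$, that is,
$$E\cos(a\sqrt X)=1+a^{2\alpha}L\cos\sqrt x\qquad\text{for all }a>0 .$$
Here $L\cos\sqrt x\ne0$. Indeed, it is the $\lambda$-integral of $\cos\sqrt x-1\le0$ if $\alpha<1$, and of $\cos\sqrt x-1+x/2\ge0$ if $\alpha>1$. But the left side is bounded if $X\ge0$, and grows at least exponentially in $a$ otherwise. This is a contradiction. ∎

In the other direction, the defect can vanish on a large class of functions. Write $f^\circ(x)=f(x)-f(0)-f'(0)x$.

**Proposition 5** *(i) If $c_->0$, there is an $X$ with a bounded density such that*
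$$Ee^{isX}=1+Le^{isx}\quad\text{for all $s$ in a neighbourhood of }0. \tag{5}$$

*(ii) If $c_-=0$, there is an $X$ with a bounded density such that $Af=\int f^\circ(x)\nu(x)dx$, where*
$$\int x^k\nu(x)\,dx=0,\qquad\int|x|^k|\nu(x)|\,dx\le(Ck^2\log^4k)^k\qquad(k\ge2). \tag{6}$$
*If $\alpha<1$, this $X$ can be taken positive.*

**Proof.** Put $W(x)=\exp(-|x|/\log^2(e+|x|))$. In case (i), let $W_*=W$, and let $\mathcal E$ be the real span of the polynomials and of $\cos sx$, $\sin sx$, $|s|\le1$. In case (ii), let $W_*(x)=W(\sqrt x)1_{\{x>0\}}$, and let $\mathcal E$ consist of the real polynomials. We claim that
$$\sup_{|z|\le1}|P(z)|\le C\int|P|W_*\,dx,\qquad P\in\mathcal E. \tag{7}$$

Let $\omega_z$ be the Cauchy law with centre $\operatorname{Re}z$ and scale $|\operatorname{Im}z|$. An entire function $P$ of exponential type at most $1$, with polynomial growth on the real axis, satisfies [10, Chapter III]
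$$\log|P(z)|\le|\operatorname{Im}z|+\int\log|P|\,d\omega_z .$$
The integrals $\int|\log W|\,d\omega_z$ are bounded for $|z|=2$. On that circle, Jensen's inequality therefore gives
$$|P(z)|\le C\int|P|W\,d\omega_z\le\frac C{|\operatorname{Im}z|}\int|P|W\,dx .$$
Since $|z^2-4|=4|\operatorname{Im}z|$ there, the maximum principle for $(z^2-4)P(z)$ proves (7) in case (i). Case (ii) follows by applying this to $zP(z^2)$.

Choose a bounded function $g\ge0$ that equals $\lambda$ outside $[-1,1]$, is at least $1$ on $[-1,1]\cap\{W_*>0\}$, and has $\int_{-1}^1xg(x)dx=b_0$. If $c_-=0$ and $\alpha<1$, then $b_0>0$. In that case we take $g=0$ on the negative axis and $g=2b_0$ on $[0,1]$ instead. For $0<\varepsilon\le1/2$ put $g_\varepsilon(x)=\varepsilon^{-1-\alpha}g(x/\varepsilon)$. Then $g_\varepsilon\ge cW_*$, with $c$ independent of $\varepsilon$. By homogeneity,
$$Lf-\int(f-f(0))g_\varepsilon\,dx=\ell(f),\qquad\text{where }\ \ell(f)=\int_{-\varepsilon}^\varepsilon f^\circ(\lambda-g_\varepsilon)\,dx .$$

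By (7) and Cauchy's estimate, $|\ell(P)|\le C\varepsilon^{2-\alpha}\int|P|W_*dx$ on $\mathcal E$. The Hahn–Banach theorem in $L^1(W_*dx)$ provides a real function $h$ with
$$|h|\le C\varepsilon^{2-\alpha}W_*,\qquad\int Ph\,dx=\ell(P)\quad(P\in\mathcal E).$$
In particular $\int h=\int xh=0$. Fix $\varepsilon$ so small that $g_\varepsilon+h\ge0$. Put $M=\int g_\varepsilon$, and let $M^{-1/\alpha}X$ have the density $(g_\varepsilon+h)/M$. With $\nu_0=g_\varepsilon+h-\lambda$, we obtain
$$Af=\frac1M\int f^\circ(M^{1/\alpha}x)\,\nu_0(x)\,dx,\qquad\int P^\circ\nu_0\,dx=0\quad(P\in\mathcal E).$$
This gives (5) and the first part of (6).

The second part of (6) follows from $\int_0^\infty x^mW\,dx\le(Cm\log^2m)^m$, $m\ge2$, used with $m=2k+1$. To see this bound, note that $x^mW(x)\le(m\log^2(e+x))^m$ for all $x>0$, and that $x^mW(x)\le x^{-2}$ for $x>m^2$ when $m$ is large. ∎

**Remarks.**

1) In both cases $Ae^{isx}=O(s^2)$. Hence $X\in D(L)$ with $a(n)=n^{1/\alpha}$.

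2) The proof of (7) is the logarithmic integral argument behind Krein's condition for an indeterminate moment problem. The function $H$ in Proposition 4 is a device familiar from de Branges' work on weighted approximation. See [10] for these methods.

# 4 Applications

For $X\in D(L)$ define
$$\Delta(n)=\sup_x|P(R(n)\le x)-P(R\le x)|,\qquad\Delta^*(n)=\sup_B|P(R(n)\in B)-P(R\in B)|,$$
where $B$ runs over the Borel sets. Clearly $\Delta(n)\le\Delta^*(n)$.

## 4.1 The lower bound for $R(n)$

**Theorem 6** *Let $0<\alpha<2$ and $X\in D(L)$. There is a constant $C$ such that*
$$\Delta(n)\ge\exp(-Cn^\gamma)\quad\text{for infinitely many }n .$$

**Proof.** Suppose not, so that $\Delta(n)=\mathcal N(n^\gamma)$. We show that a multiple of $X$ contradicts Proposition 4.

*Step 1: moments.* Since $|R(n)|\le\sqrt n$, integration by parts and (3) give
$$ER(n)^j=\kappa_j+\mathcal N(n^\gamma),\qquad\kappa_j=ER^j,\quad j=1,2,4. \tag{8}$$
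Put $p=\alpha/2$ and
$$m_j(t)=EX^je^{-tX^2},\qquad u=1-m_0,\qquad y=-\log m_0,$$
$$k_1=\frac{m_1}{\sqrt{\pi t}\,m_2},\qquad k_2=\frac{m_1^2}{m_2},\qquad k_4=\frac{tm_4}{m_2}.$$
The function $y(t)$ is strictly increasing, with $dy=(m_2/m_0)dt$. We regard the $k_j$ as functions of $y$, equal to $0$ beyond the range of $y(t)$.

As in [1], [7], we use the identity $\Gamma(j/2)v^{-j/2}=\int_0^\infty t^{j/2-1}e^{-tv}dt$. It yields
$$ER(n)=n\int_0^\infty k_1e^{-ny}dy,\qquad ER(n)^2=P(S_2(n)>0)+n(n-1)\int_0^\infty k_2e^{-(n-1)y}dy. \tag{9}$$
Expanding $S_1^4-3S_2^2$ in the same way gives
$$ER(n)^4=3P(S_2(n)>0)-2n\int_0^\infty k_4e^{-ny}dy+I(n). \tag{10}$$
Here $I(n)$ is a linear combination, with coefficients $O(n^4)$, of the integrals over $t>0$ of
$$tm_1m_3m_0^{n-2},\qquad tm_1^2m_2m_0^{n-3},\qquad tm_1^4m_0^{n-4}.$$
All these integrals converge absolutely, as one sees by replacing $X$ by $|X|$. Note that $P(S_2(n)=0)=O(e^{-cn})$.

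*Step 2: analytic continuation.* By Karamata's theorem, $u$ varies regularly at $0$ with index $p$. For $\operatorname{Re}z>0$ and $t_0>0$ we have $|u(t_0z)|\le C(1+|z|)u(t_0)$. By Vitali's theorem, $u(t_0z)/u(t_0)$ and $y(t_0z)/y(t_0)$ converge to $z^p$ as $t_0\downarrow0$, locally uniformly and with all derivatives.

So there is a small disc about $1$ on which, for all small $t_0$, the map $z\mapsto y(t_0z)/y(t_0)$ is univalent and covers a fixed disc about $1$. The local inverses agree on the real axis. Together they continue $t(y)$ holomorphically to a set $\Sigma$ as in Lemma 2. On $\Sigma$ we have
$$|m_2|\asymp|y/t|,\qquad m_4=O(|y/t^2|),\qquad|m_1(t)|^2\le m_2(\operatorname{Re}t)=O(|y/t|).$$
Thus $k_1=O(|y|^{-1/2})$ on $\Sigma$, and $k_2$ and $k_4$ are bounded there.

*Step 3: a differential equation.* Call a function *flat* if it is $\mathcal N(y(t)^{-r})$ as $t\downarrow0$, where $r=\gamma/(1-\gamma)=1/(dp)$. For small $t$ we have $y(t)\le t^{p/2}$. Hence flatness survives multiplication by powers of $t$ or $u$, and integration from $0$.

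We have $n(n-1)\int_0^\infty(1-e^{-y})e^{-(n-1)y}dy=1$ and $1-e^{-y}=u$. So (8), (9) and Lemma 2 show that
$$k_1-\kappa_1\quad\text{and}\quad k_2-(\kappa_2-1)u\quad\text{are flat}. \tag{11}$$

Suppose that $\kappa_1\ne0$. Since $k_2=\pi tu'k_1^2$, (11) shows that $tu'/u$ is a constant plus a flat function. By Step 2 the constant is $p$.

Suppose that $\kappa_1=0$. Then $m_1$ is flat. Since $Ky^{-r}+ny/2\ge cK^{1-\gamma}n^\gamma$, we get $I(n)=\mathcal N(n^\gamma)$. By (8), (10) and Lemma 2, $k_4=-tu''/u'$ is a constant plus a flat function. By Step 2 the constant is $1-p$.

In either case, integration gives a constant $C_0>0$ such that $u-C_0t^p$ and $m_2-pC_0t^{p-1}$ are flat. By (11), $m_1-C_1t^{p-1/2}$ is flat for some real $C_1$. In particular $y\sim C_0t^p$, so that flat means $\mathcal N(t^{-1/d})$.

*Step 4: the constants.* Multiplying $X$ by a positive number does not change $R(n)$, so we may assume that $C_0=-Le^{-x^2}$. Apply (1) to $e^{-x^2}$ and to $xe^{-x^2}$. The first gives $a(n)^\alpha\sim n$, and the second then gives $C_1=L(xe^{-x^2})$. By homogeneity,
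$$Ae^{-tx^2}=C_0t^p-u(t),\qquad A(xe^{-tx^2})=m_1(t)-C_1t^{p-1/2}.$$
Both are $\mathcal N(t^{-1/d})$, contrary to Proposition 4. ∎

## 4.2 Laws that attain the exponent

**Theorem 7** *Let $0<\alpha<2$.*

*(i) Let $c_->0$, and let $X$ be any variable with a bounded density that satisfies (5). Then, for some $c>0$ and all large $n$,*
$$\Delta^*(n)\le\exp\big(-cn^{2/(2+\alpha)}\big).$$

*(ii) Let $c_-=0$, and let $X$ be as in Proposition 5(ii). Then, for all large $n$,*
$$\Delta^*(n)\le\exp\big(-n^{2/(2+3\alpha)}/\log^2n\big).$$

**Proof.** In case (i) put $J=\lceil n^\gamma\rceil$. In case (ii) put $J=\lceil n^\gamma/\log^\vartheta n\rceil$, where $4\alpha\gamma<\vartheta<2$; such a $\vartheta$ exists because $\alpha<2$. It suffices to prove that $\Delta^*(n)\le Ce^{-cJ}$. Let $v_n=(J/n)^{1/\alpha}$, and let $n$ be large.

*Step 1: test functions.* Let $w\in(0,1]$ or $\operatorname{Re}w=1$, and write $\langle w\rangle=\max(1,|w|)$. Put
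$$f(x)=e^{i\sigma x-\tau x^2},\qquad\sigma=\pm\sqrt{\operatorname{Re}w},\qquad\tau=\frac{\sigma^2}{4w},\qquad\Psi=-Lf .$$
Then
$$\operatorname{Re}\frac1{4\tau}=1,\qquad|\tau|=\frac1{4\langle w\rangle},\qquad\operatorname{Re}\tau=\frac1{4\langle w\rangle^2}.$$
All constants below are independent of $w$. The pairs $(\sigma,\tau)$ lie in a compact subset of $\mathbb R\times\{\operatorname{Re}\tau\ge0\}$ that omits the origin. Since $\operatorname{Re}\Psi=\int(1-\operatorname{Re}f)\lambda\,dx$, we get $c\le\operatorname{Re}\Psi\le|\Psi|\le C$.

Let $\varphi_k(v)=E(vX)^kf(vX)$ for $k=0,1,2$. We claim that
$$|\varphi_0(v)|\le1-c\min(1,v^\alpha),\qquad v>0. \tag{12}$$
For small $v$ this follows from the uniformity in (1), with $a(n)=n^{1/\alpha}$. For the other values of $v$, note that $(x_1,x_2,x_3)\mapsto(\sum x_i,\sum x_i^2)$ maps Lebesgue measure to $\pi/\sqrt3$ times Lebesgue measure on its range. So $(S_1(3),S_2(3))$ has a bounded density. By the Riemann–Lebesgue lemma, $|Ee^{isX-tX^2}|$ is bounded away from $1$ when $s$ is real, $\operatorname{Re}t\ge0$, and $(s,t)$ stays away from the origin. This proves (12).

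*Step 2: the defect.* Put $A_k(v)=A[(vx)^kf(vx)]$, so that
$$\varphi_0=1-v^\alpha\Psi+A_0,\qquad\varphi_k=v^\alpha L(x^kf)+A_k\quad(k=1,2).$$
We show that
$$|A_k(v)|\le C\langle w\rangle^3\frac v{v_n}e^{-cJ},\qquad0<v\le v_n. \tag{13}$$

In case (i) we start from
$$f(x)=(4\pi\tau)^{-1/2}\int e^{-(\xi-\sigma)^2/(4\tau)}e^{i\xi x}d\xi .$$
It gives $x^kf(x)=\int K_k(\xi)e^{i\xi x}d\xi$, with $|K_k(\xi)|\le C\langle w\rangle^3(1+\xi^2)e^{-(\xi-\sigma)^2}$. Now $Ae^{isx}$ vanishes near $s=0$ and is $O(s^2)$ on the whole line. Hence $|A_k(v)|\le C\langle w\rangle^3v^2e^{-c/v^2}$. Since $v_n^{-2}\sim J$, (13) follows.

In case (ii) we write $f(vx)=e^\zeta$, where $\operatorname{Re}\zeta\le0$ and $|\zeta|\le|vx|+|vx|^2$. By (6), the first $J$ terms of the exponential series contribute nothing to $A_k(v)$. The remainder is at most $|\zeta|^J/J!$. Put $\chi=CvJ^{3/2}\log^4J$. If $\chi\le1$, then (6) gives
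$$\int|vx|^j|\nu|\,dx\le(\chi\sqrt J)^j\le\chi^JJ^{J+1},\qquad J\le j\le2J+2 .$$
Therefore $|A_k(v)|\le2J(2e\chi)^J$. At $v=v_n$ we have $\chi=O\big((\log n)^{4-\vartheta/(\alpha\gamma)}\big)\to0$, and (13) follows again.

*Step 3: integration over the scale.* Following the idea of [11], define
$$\Phi_1(x)=x\int_0^\infty e^{i\sigma vx-\tau v^2}dv,\qquad\Phi_2(x)=\int_0^\infty ve^{i\sigma vx-\tau v^2}dv .$$
Replacing $v$ by $v\sqrt{S_2(n)}$ and using independence, we find that
$$E\Phi_k(R(n))=n\int_0^\infty\varphi_k(v)\varphi_0(v)^{n-1}\frac{dv}v,\qquad k=1,2 .$$
Both $\int_0^\infty E|(vX)^kf(vX)|\,dv/v$ and $|L(x^kf)|$ are at most $C\langle w\rangle^2$. By (12), the range $v>v_n$ contributes $O(n\langle w\rangle^2e^{-cJ})$. By (13), dropping $A_0$ and $A_k$ in the range $v\le v_n$ costs $O(n^2\langle w\rangle^5e^{-cJ})$. What remains can be integrated exactly:
$$nL(x^kf)\int_0^{v_n}v^{\alpha-1}(1-v^\alpha\Psi)^{n-1}dv=\frac{L(x^kf)}{\alpha\Psi}\Big(1-\big(1-J\Psi/n\big)^n\Big).$$
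Thus
$$E\Phi_k(R(n))=\frac{L(x^kf)}{\alpha\Psi}+O\big(\langle w\rangle^5e^{-cJ}\big), \tag{14}$$
and the main term does not depend on $n$.

Adding over the two signs of $\sigma$, we have
$$\sum_\pm\Phi_1(x)=\sqrt{\pi/\tau}\;xe^{-wx^2},\qquad\tau\sum_\pm\Phi_2(x)=h(wx^2),\qquad h(\zeta)=\sum_{j\ge0}\frac{j!\,(-4\zeta)^j}{(2j)!}.$$
Termwise integration along the segment from $0$ to $z$ gives
$$e^{-zx^2}=\frac1\pi\int_0^z\frac{h(wx^2)}{\sqrt{w(z-w)}}\,dw .$$
For $\operatorname{Re}z=1$ we deform the segment into the path $0\to1\to z$, on which (14) applies. So, for $k=0,1$, the expectation $ER(n)^ke^{-zR(n)^2}$ is within $C|z|^6e^{-cJ}$ of a number independent of $n$. Since $R(n)\Rightarrow R$, we can identify that number:
$$\big|ER(n)^ke^{-zR(n)^2}-ER^ke^{-zR^2}\big|\le C|z|^6e^{-cJ},\qquad\operatorname{Re}z=1,\quad k=0,1. \tag{15}$$

*Step 4: small shifts.* Put $\eta=e^{-\varepsilon J}$, where $\varepsilon>0$ will be chosen small. Let $q$ be the density of either $(S_1(n),S_2(n))$ or $(Y_1,Y_2)$. By Step 1 and Plancherel's theorem, the characteristic function of $(X,X^2)$ lies in $L^6(\mathbb R^2)$, and its modulus is bounded away from $1$ outside the unit disc. Together with (2), Fourier inversion gives
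$$q\le C,\qquad|q(x+\delta,y)-q(x,y)|\le C(|\delta|+e^{-cn}).$$

Let $H=\eta^{-1/5}$. The mass of $q$ outside $[-H,H]\times[0,H^2]$ is at most $Cn^3H^{-\alpha}$; for the sums, bound it by $nP(|X|>H/n)$. The map $(x,y)\mapsto(x+\delta\sqrt y,y)$ preserves area and adds $\delta$ to $x/\sqrt y$. So a shift by $|\delta|\le\eta$ changes the law of $R(n)$, or that of $R$, by at most
$$CH^3(\eta H+e^{-cn})+Cn^3H^{-\alpha}\le C\eta^c \tag{16}$$
in total variation. Similarly, $P(|R|<2\eta)\le C\eta H^3+CH^{-\alpha}\le C\eta^c$.

*Step 5: smoothing.* Let $M=\sqrt{\varepsilon J}$. For a Borel set $B$, put
$$B'=B\cap\{2\eta\le|x|\le M-1\},\qquad\psi(x)=P(x+\eta Z\in B'),$$
where $Z$ has a fixed smooth density supported in $[-1,1]$. Splitting into even and odd parts, we can write
$$\psi(x)=e^{-x^2}\big(\psi_0(x^2)+x\psi_1(x^2)\big).$$
The functions $\psi_0,\psi_1$ are smooth and supported in $[\eta^2,M^2]$. Since $e^{M^2}=1/\eta$, their derivatives up to order $8$ have $L^1$ norms $O(\eta^{-C})$, with an absolute exponent. Fourier inversion and (15) give
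$$|E\psi(R(n))-E\psi(R)|\le C\eta^{-C}e^{-cJ}\le C\eta,$$
provided that $\varepsilon$ is small enough. By Step 4 and (3),
$$P(R(n)\in B)\ge P(R(n)\in B')\ge P(R\in B')-C\eta^c\ge P(R\in B)-C\eta^c .$$
The same bound for the complement of $B$ completes the proof. ∎

**Remarks.**

1) For $0<\alpha\le1$, the function $\max(1-|s|^\alpha,0)$ is an integrable characteristic function by Pólya's criterion, and Theorem 7(i) applies to it. For $\alpha=1$ the density is $(1-\cos x)/(\pi x^2)$.

2) The stable law itself is far from optimal. Let $\alpha<1$ and $\varphi(s)=Ee^{-sX}=\exp(-s^\alpha)$. Then
$$ET(n)=n\int_0^\infty s\varphi''(s)\varphi(s)^{n-1}ds=1-\alpha+\frac\alpha n .$$
Since $0\le T(n)\le1$, it follows that $\Delta(n)\ge\alpha/n$.

## 4.3 The statistics $T(n)$, $SV(n)$ and $t^2(n)$

We return to the setting of [13]. Let $X>0$ and $T=Y_2/Y_1^2$. The limit theorem for $T(n)$ gives, for $x>0$, the approximations
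$$P(T(n)\le x)\approx P(T\le x),$$
$$P(SV(n)\le x)\approx P\Big(T\le\frac{1+x^2}n\Big),\qquad P(t^2(n)\ge x)\approx P\Big(T\le\frac1x+\frac1n\Big).$$
Let $e(n)$ be the supremum over $x>0$ of the absolute error in any one of them.

**Corollary 8** *Let $0<\alpha<1$.*

*(i) For every positive $X$ with $P(X>x)\in RV(-\alpha)$, there is a constant $C$ such that $e(n)\ge\exp(-Cn^{2/(2+3\alpha)})$ for infinitely many $n$.*

*(ii) There is a positive $X$ with $P(X>x)\sim x^{-\alpha}$ such that $e(n)\le\exp(-n^{2/(2+3\alpha)}/\log^2n)$ for all large $n$.*

**Proof.** Take $c_+=\alpha$ and $c_-=0$. For the first approximation, $e(n)=\Delta(n)$. For the other two, $e(n)$ is the same supremum restricted to arguments of $T(n)$ larger than $1/n$. Since $T(n)\ge1/n$, we have
$$\Delta(n)-P(T\le1/n)\le e(n)\le\Delta(n).$$
By (3), $P(T\le1/n)\le Ce^{-cn}$. Now apply Theorem 6, Proposition 5(ii) and Theorem 7(ii). ∎

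# 5 Concluding remarks

1) In the two-sided case, the bounds of Theorems 6 and 7 differ only in the constant in front of $n^\gamma$. In the one-sided case the exponent $\gamma$ is determined, but we do not know whether a logarithmic loss is necessary. The lower bound is proved for infinitely many $n$, not for all large $n$.

2) The exact integration behind (14) uses the scale invariance of $R(n)$. It does not apply to the sample dispersion $SD(n)$. Nor does it cover cases (ii)–(v) of [13, Theorem 4], where $T(n)$ has to be rescaled. The best rates for those limit theorems are not determined here.
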